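# A SHORT CONVERGENCE PROOF FOR THE BLOCK CHAOTIC AND ASYNCHRONOUS ALGORITHMS FOR CONSISTENT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Su's theorem on the convergence of a block chaotic and a block asynchronous algorithm for consistent linear systems. In a suitably weighted 2-norm, the asynchronous algorithm is a chaotic iteration for a larger linear system, so it needs no convergence analysis of its own. In Su's model, where each processor owns one block and rereads the shared vector as soon as it has updated it, the proof also removes the bound on the delays: it suffices that every processor updates infinitely often.

## §1. Introduction

Let

$$Rx=f,\qquad R\in\mathbb C^{n\times m},\tag{1.1}$$

be a consistent system, $\tilde x$ its solution of minimum 2-norm, and $N(R)$ the nullspace of $R$. For such systems, which occur in tomography with incomplete data, Elsner, Koltracht and Neumann [2] gave an asynchronous version of the Kaczmarz method. Su [1] extended it to blocks of equations. The main result there, [1, Theorem 3.1], says that a block chaotic and a block asynchronous algorithm, started at any $x_0$, both converge to

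$$\hat x=\tilde x+(\text{the orthogonal projection of }x_0\text{ on }N(R)).\tag{1.2}$$

The hard part is the asynchronous algorithm. In [1] the vectors held by the processors are stacked and measured in a maximum norm. One update need not reduce that norm, so the proof distinguishes five cases and follows them through $2T$ updates, where $T$ bounds the delays. The theory of nonlinear paracontractions [3], continued in [4], is more general, but the asynchronous theorem of [3] also assumes bounded delays. So does the analysis of an inertial variant in [5], which uses a Lyapunov function built from the delay bound.

We use a weighted 2-norm instead. If processor $j$ mixes its result into the shared vector with coefficient $1-\alpha_j$, we give its private vector the weight $(1-\alpha_j)/\alpha_j$. Writing to the shared memory and reading it back is then an orthogonal projection. One identity thus replaces the whole asynchronous analysis, and the delays never enter.

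The closest earlier argument that we know is that of Fullmer and Morse [6, Section IV-B]. For a network iteration with doubly stochastic weights and no delays, they treat the local steps and the averaging as separate paracontractions of a Euclidean product space. For other weights they return to a maximum norm and long products. Product spaces for projection methods go back to Pierra [7]. Pairwise averaging was identified as a Kaczmarz step in [8] (see also [9]), and a shared variable is treated as an extra node of an averaging network in [10]. The argument for Theorem 2.2 below is the standard one for sequential iterations (cf. [3]), included in full. What we add is the weighting that reduces the delayed iteration to that theorem for arbitrary $\alpha_j\in(0,1)$.

Section 2 treats the block iterations. In Section 3 we state the two algorithms and deduce Su's theorem. No proof relies on a result from the references.

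## §2. Block Relaxations and Their Iterations

We write $\|\cdot\|$ for the 2-norm and $A^*$ for the conjugate transpose. A sequence in a finite index set is *admissible* if it contains every index infinitely often. It is *regulated* if, for some $L$, any $L$ consecutive terms contain every index. Regulated sequences are admissible.

Let $H$ be a finite-dimensional space with norm $|\cdot|$, and let $Ax=b$ be a consistent linear system with unknown $x\in H$. We call a map $F:H\to H$ a *relaxation* for this system if there is a $c>0$ such that

$$|F(x)-z|^2\le |x-z|^2-c\,\|b-Ax\|^2\qquad\text{whenever }x\in H,\ Az=b.\tag{2.1}$$

Cover the equations of (1.1) by $p$ blocks $R_j^*x=f_j$, $j=1,\dots,p$, which may overlap. Fix $0<\omega\le1$. With $r=f_j-R_j^*x$, the block steps of [1] are

$$Q_j(x)=x+\omega R_ju,\qquad
u=\begin{cases}C_j^{-1}r, & \text{(a)}\\[2pt] \beta r,\quad \beta=\|r\|^2/\|R_jr\|^2, & \text{(b)}\end{cases}\tag{2.2}$$

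where $u=0$ if $r=0$. Each block may use either form. In (a), the matrix $M_j=C_j+C_j^*-R_j^*R_j$ is assumed positive definite, which makes $C_j$ invertible. In (b), no rank condition is needed, because $r$ lies in the range of $R_j^*$, on which $R_j$ is injective.

**Lemma 2.1.** *In the 2-norm, $Q_j$ is a relaxation for $R_j^*x=f_j$.*

*Proof.* We may assume $r\ne0$. If $R_j^*z=f_j$, then $R_j^*(z-x)=r$, so

$$\|x-z\|^2-\|Q_j(x)-z\|^2=2\omega\operatorname{Re}u^*r-\omega^2\|R_ju\|^2\ \ge\ \omega\left[\,2\operatorname{Re}u^*r-\|R_ju\|^2\right].$$

In case (a) the bracket equals $u^*M_ju\ge\lambda_{\min}(M_j)\|r\|^2/\|C_j\|^2$. In case (b) it equals $\beta\|r\|^2\ge\|r\|^2/\|R_j\|^2$. ∎

**Theorem 2.2.** *Let $F_1,\dots,F_q$ be relaxations on $H$ for systems $A_lx=b_l$, $l=1,\dots,q$, that have a common solution. If $\{l_k\}$ is admissible, then from any starting point the iteration $x_{k+1}=F_{l_k}(x_k)$ converges to a common solution.*

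*Proof.* Sum (2.1) along the iteration, with $z$ a common solution. This shows that $\{x_k\}$ is bounded and that $\rho_k=\|b_{l_k}-A_{l_k}x_k\|\to0$.

Let $y$ be a cluster point of $\{x_k\}$. As there are finitely many systems, we can choose $\varepsilon>0$ so that every system not solved by $y$ has $\|b_l-A_lx\|\ge\varepsilon$ throughout the ball $B=\{x:|x-y|\le\varepsilon\}$. Choose $K$ with $x_K\in B$ and $\rho_k<\varepsilon$ for all $k\ge K$.

If $k\ge K$ and $x_k\in B$, then $y$ must solve system $l_k$. So (2.1) gives $|x_{k+1}-y|\le|x_k-y|$, and $x_{k+1}\in B$. By induction these conclusions hold for all $k\ge K$. Since $\{l_k\}$ is admissible, $y$ solves every system. Since $|x_k-y|$ is eventually nonincreasing and has a subsequence tending to $0$, we have $x_k\to y$. ∎

We turn to the asynchronous iteration. A vector $x$ is kept in shared memory, and processor $j$ holds the value $y_j$ that it last read. Fix $\alpha_1,\dots,\alpha_p\in(0,1)$. When processor $j$ has computed $Q_j(y_j)$, it performs the update

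$$x\leftarrow\alpha_jx+(1-\alpha_j)Q_j(y_j),\qquad\text{then}\quad y_j\leftarrow x.\tag{2.3}$$

We shall use the elementary identity

$$\alpha\|x-z\|^2+(1-\alpha)\|y-z\|^2-\|\alpha x+(1-\alpha)y-z\|^2=\alpha(1-\alpha)\|x-y\|^2.\tag{2.4}$$

**Theorem 2.3.** *Let (1.1) be consistent, and let the updates (2.3) be performed in an admissible order. Then, from any starting values, $x,y_1,\dots,y_p$ all converge to the same solution of (1.1).*

*Proof.* On the space of vectors $X=(x,y_1,\dots,y_p)$ take the norm

$$|X|^2=\|x\|^2+\sum_{j=1}^pw_j\|y_j\|^2,\qquad w_j=\frac{1-\alpha_j}{\alpha_j},$$

and consider the $2p$ linear systems

$$R_j^*y_j=f_j,\qquad x-y_j=0\qquad(j=1,\dots,p).$$

Their common solutions are the vectors $(z,\dots,z)$ with $Rz=f$. The update (2.3) is $F_j$ followed by $G_j$, where

- $F_j$ replaces $y_j$ by $Q_j(y_j)$;
- $G_j$ replaces both $x$ and $y_j$ by $v=\alpha_jx+(1-\alpha_j)y_j$.

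By Lemma 2.1, multiplied by $w_j$, the map $F_j$ is a relaxation for $R_j^*y_j=f_j$. Next let $Z=(z,z_1,\dots,z_p)$ satisfy $z_j=z$. Dividing (2.4) by $\alpha=\alpha_j$ and using $1+w_j=1/\alpha_j$, we get

$$|X-Z|^2-|G_j(X)-Z|^2=\|x-z\|^2+w_j\|y_j-z\|^2-(1+w_j)\|v-z\|^2=(1-\alpha_j)\|x-y_j\|^2 .$$

So $G_j$ is a relaxation for $x-y_j=0$. Each of the $2p$ maps is applied infinitely often, and Theorem 2.2 gives the result. ∎

**Remark.** Only the inequality (2.1) was used at each step. A block may therefore also switch between (a) and (b) during the iteration; one takes the smaller of the two constants $c$.

## §3. Algorithms

Let $Q_j$ be given by (2.2), let $\{j_i\}_{i\ge1}$ be a sequence in $\{1,\dots,p\}$, and let $x_0\in\mathbb C^m$. With evident misprints corrected, the algorithms of [1] are as follows.

**Block Chaotic Algorithm:**

$$x_i=Q_{j_i}(x_{i-1}),\qquad i\ge1.\tag{3.1}$$

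**Block Asynchronous Algorithm:** for a fixed integer $T\ge0$, put $x_s=x_0$ for $s\le T$, and

$$x_s=\alpha_{j_s}x_{s-1}+(1-\alpha_{j_s})Q_{j_s}(x_{t_s}),\qquad s>T,\tag{3.2}$$

where $t_s$ is the last $i<s$ with $j_i=j_s$, or $0$ if there is none.

In [1], (3.2) is indexed by the reading time $i=t_s$:

$$x_{i+r_i}=\alpha_{j_i}x_{i+r_i-1}+(1-\alpha_{j_i})Q_{j_i}(x_i).\tag{3.3}$$

Here $r_i$ is the least positive integer with $j_{i+r_i}=j_i$, as specified in [1, Theorem 2.6].

**Theorem 3.1.** *Let (1.1) be consistent, let the $Q_j$ be as in (2.2) with $0<\omega\le1$, and let $0<\alpha_j<1$. If $\{j_i\}$ is admissible, then for every $x_0\in\mathbb C^m$ both (3.1) and (3.2) converge to the vector $\hat x$ of (1.2).*

*Proof.* Iteration (3.1) converges to a solution of (1.1) by Lemma 2.1 and Theorem 2.2. Iteration (3.2) is (2.3), started from $x=y_1=\dots=y_p=x_0$ and run in the order $j_{T+1},j_{T+2},\dots$. Indeed, just before step $s$ we have $x=x_{s-1}$ and $y_{j_s}=x_{t_s}$. So it converges to a solution by Theorem 2.3.

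The columns of $R_j$ lie in $N(R)^\perp$. Hence the closed affine space $x_0+N(R)^\perp$ is preserved by every $Q_j$ and by convex combinations, and it contains both limits. The only solution of (1.1) in this space is $\hat x$. ∎

This completes the proof of [1, Theorem 3.1], which assumes in addition that $\omega<1$ and, for the asynchronous algorithm, that $\{j_i\}$ is regulated. Theorems 2.5 and 2.6 of [1] follow on taking $f=0$ and $x_0\in N(R)^\perp$.

**Remark.** When the asynchronous iteration first appears in [1], the delays are only required to satisfy $1\le r_i\le T$, although convergence is proved just for the $r_i$ above. That wider reading is also true. Suppose that $\{j_i\}$ is regulated and that (3.3) defines each $x_s$, $s>T$, exactly once. Label each update by its finishing time $s=i+r_i$. This moves each label by at most $T$, so we obtain (3.2) with a regulated sequence and $s-T\le t_s<s$. The next proposition covers this case. It is not needed for Theorem 3.1, and it uses the familiar device of following an extremal value through consecutive updates (cf. [4], [11]).

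**Proposition 3.2.** *Under the assumptions of Theorem 3.1, let $\{j_s\}_{s>T}$ be regulated, and let the $t_s$ in (3.2) be arbitrary integers with $0\le t_s<s$ and $t_s\to\infty$. Then $x_s\to\hat x$.*

*Proof.* Each $Q_j$ is continuous, by (2.2) where $r\ne0$ and by (2.1) where $r=0$. By (2.1) and induction, $\|x_s-\hat x\|\le\|x_0-\hat x\|$. Let $y$ be a cluster point farthest from $\hat x$. Take a subsequence along which $x_s\to y$, $x_{s-1}\to a$, $x_{t_s}\to b$, and $j_s=j$ is constant. Then $y=\alpha_ja+(1-\alpha_j)Q_j(b)$. Since $a$ and $b$ are cluster points,

$$\|a-\hat x\|\le\|y-\hat x\|,\qquad \|Q_j(b)-\hat x\|\le\|b-\hat x\|\le\|y-\hat x\|.$$

Now (2.4) forces $a=Q_j(b)=y$, so all these inequalities are equalities. By (2.1), $b$ solves block $j$, and so $y=Q_j(b)=b$.

Thus, along the subsequence, $y$ solves block $j_s$ and $x_{s-1}\to y$. Repeat the argument with $s-1,\dots,s-L+1$ in place of $s$, thinning the subsequence each time. Then $y$ solves $L$ consecutive blocks, hence all blocks. As before, $y\in x_0+N(R)^\perp$, so $y=\hat x$. By the choice of $y$ there is no other cluster point. ∎
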